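# Learning Restricted Arithmetic Circuits of High Hankel Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We convert algebraic natural proofs into exact learning algorithms with only a polynomial loss. Let $f$ have $n$ variables and degree at most $d$, over a field of characteristic zero. Suppose that for every Young-diagram-shaped set of between $N$ and $2N$ monomials we are given an equation, of polynomial size and degree, satisfied by the corresponding coefficients of all affine projections of $f$. We show that a circuit for $f$ can then be found from membership queries in randomized time polynomial in $n$, $d$ and $N$.

The method gives unconditional results over large fields of characteristic zero or greater than $d$. If, for all $k$ and $m$, the partial derivatives of $f$ of order at most $k$ span at most $s\binom{m+tk}{m}$ dimensions on every $m$-dimensional affine subspace, then $f$ is learnable in time $(2snd)^{O(t\log 2t)}$. In particular, depth-3 circuits of any degree and top fan-in are learnable in polynomial time if each product gate has $O(\log n)$ *distinct* factors. We also learn in polynomial time all homogeneous depth-3 circuits in *anticommuting* variables, that is, all sums of determinants $\sum_i\det(A_iX)$. The algorithms work in the worst case, and their hypotheses are general arithmetic circuits.

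## 1 Introduction

Suppose that we can evaluate an unknown polynomial $f$, and that some lower bound method fails to certify that $f$ is hard. Can we use this failure to find a small circuit for $f$ in polynomial time? Klivans and Shpilka [19], building on Beimel *et al.* [6], gave a positive answer for the method of partial derivatives. A polynomial with few independent derivatives has a Hankel matrix of low rank, so it can be learned as a multiplicity automaton. They expressed the hope that other lower bound techniques would also lead to learning algorithms.

Stronger techniques show only that certain *submatrices* of the Hankel matrix are singular. The whole matrix may have exponential rank, and then there is no small automaton to learn. In this paper we show that singular submatrices suffice, provided they occur in every shape and in every coordinate system.

### 1.1 Arithmetic Circuits

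A depth-3 circuit computes a sum $\sum_{i=1}^s\prod_{j=1}^d L_{i,j}$ of products of linear functions. The algorithm in [19] learns it in time polynomial in $n$, $s$ and $2^d$. Homogeneous circuits of superlogarithmic degree were left open there.

For unbounded $s$, later algorithms make assumptions about the target. Kayal and Saha [18] learn non-degenerate homogeneous depth-3 circuits. Garg, Kayal and Saha [12] learn non-degenerate sums of powers of low degree polynomials (see also [4]). Kaplan, Shpilka and Tal [16] learn a sum of $s$ powers of degree $t$ polynomials in the worst case when the common exponent exceeds $(s+1)^4t$. For determinants, Aravind *et al.* [2] learn a single read-once determinant, and Vannieuwenhoven [23] decomposes generic skew-symmetric tensors of small rank.

All of these algorithms return a representation of the same kind as the target. Like [19], we allow a hypothesis from a larger class. In exchange we need neither non-degeneracy nor a relation between the degree and the top fan-in.

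### 1.2 Our Results

Our main theorem (Theorem 8) concerns sets of monomials that we call *windows*. In characteristic zero, if the affine projections of $f$ satisfy a given equation of size and degree at most $S$ on every window of between $N$ and $2N$ monomials, then $f$ is learnable in time polynomial in $n,d,N$ and $S$.

The following results are unconditional. They hold over sufficiently large fields of characteristic zero or greater than the degree $d$.

- Every polynomial whose affine projections of partials obey the bound $s\binom{m+tk}{m}$, for all orders $k$ and dimensions $m$, is learnable in time $(2snd)^{O(t\log 2t)}$ (Theorem 14). The exponent is optimal up to the logarithmic factor.
- Depth-3 circuits with at most $w$ distinct factors in each product gate are learnable in time polynomial in $n,s,d$ and $2^w$ (Theorem 19). Thus the exponential dependence on the degree in [19] becomes a dependence on the number of distinct factors. The same holds when the factors have any constant degree.
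- Taylor polynomials of solutions of a system $h\,\partial_ig=A_ig$ in $s$ unknown functions are learnable in polynomial time, if the coefficients have constant degree and $h(0)\ne0$ (Theorem 21). The system itself is unknown.
- Homogeneous depth-3 circuits in anticommuting variables are learnable in time polynomial in $n,s$ and $d$, for *every* degree (Theorem 23). This settles the anticommutative form of the question in [19]. We do not settle the commutative form.

The algorithms are randomized and make nonadaptive membership queries. The first three can be made deterministic with equivalence queries, which is the model of [19].

### 1.3 Our Techniques

An equation on the coefficients of all affine projections of $f$ is a nonlinear differential equation for $f$ that holds in all coordinates. We find a set of polynomially many derivatives, the *core*, whose own derivatives can be computed from the core. We then solve this closed system one degree at a time.

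We view a monomial as a Young diagram and measure it by its number of subdiagrams. Only polynomially many monomials have small measure, and they form the core. An equation can be solved for one of its variables, although we do not control which. By differentiating with respect to both the base point and the *coordinate system*, we move this variable to any diagram that contains it. Hence each derivative outside the core is determined by those preceding it in a monomial order.

In a fixed order there may be too many predecessors. We therefore use a different order for each derivative on the boundary of the core, chosen so that this derivative has polynomially many predecessors. The core is the same for all these orders.

Several ingredients have earlier sources. Differentiating an equation to move its leading derivative is classical [20]. The containment order is the Borel order from the theory of generic initial ideals [5], and one set of monomials serving all orders appears in work on universal Gröbner bases [3]. Our measure is a variant of the cone size of Forbes, Ghosh and Saxena [10]. The hybrid argument follows Kabanets and Impagliazzo [15]. Alternating Euler's identity with Newton iteration follows Guo, Kumar, Saptharishi and Solomon [14].

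### 1.4 The Relationship to Lower Bounds

Efficiently computable equations on coefficients are the algebraic natural proofs of [11, 13]. In the Boolean setting, Carmosino *et al.* [8] derive learning algorithms from natural proofs. They compose the target with a Nisan–Wigderson generator, so the lower bound must hold for a class rich enough to contain the composition. Our reduction applies only affine substitutions to the target. This lets us work inside weak classes, where the known lower bounds are strong enough to give polynomial time.

The measure of affine projections of partials is due to [12] and extends the skewed partials of [17]. Theorem 14 gives a converse to that lower bound method: a polynomial whose measure is small at every scale has a small circuit.

### 1.5 Organization

Section 2 contains definitions. Section 3 proves the main theorem, and Section 4 derives the criterion based on projected derivatives. Sections 5 and 6 treat commutative and anticommutative circuits.

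## 2 Preliminaries

Throughout, $f\in\mathbb F[x_1,\dots,x_n]$ has degree at most $d$, where $n,d\ge1$. We assume that $\mathrm{char}(\mathbb F)$ is zero or greater than $d$, and that $|\mathbb F|$ exceeds a suitable polynomial in the running time. Over a smaller field one must allow queries from an extension. We write $|\alpha|=\sum_i\alpha_i$, and $e_i$ is the $i$-th unit vector.

### 2.1 The Learning Model

A membership query returns the value of $f$ at a chosen point. An equivalence query takes a hypothesis and returns a point where it differs from $f$, if there is one [1]. Time counts field operations and queries, and the learner knows the parameters of the class.

We say that $f$ is *learnable in time $T$* if a randomized algorithm, running in time $T$ and making nonadaptive membership queries, outputs a division-free arithmetic circuit for $f$ with probability at least $2/3$.

### 2.2 Monomials and Diagrams

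**Definition 1.** *The* diagram *of $\alpha\in\mathbb N^n$ is the Young diagram with $\alpha_i$ rows of length $i$ for each $i$. We write $\beta\preceq\alpha$ if the diagram of $\beta$ is contained in that of $\alpha$. The* window *of $\alpha$ is $W(\alpha)=\{\beta:\beta\preceq\alpha\}$, and its* volume *is $\mathrm{vol}(\alpha)=|W(\alpha)|$.*

Column $i$ has height $\alpha_i+\dots+\alpha_n$, so adding exponent vectors adds column heights. The window of a monomial consists of the monomials obtained by deleting variables and lowering indices.

**Example 2.** *The window of $y_1y_2$ is $\{1,y_1,y_2,y_1^2,y_1y_2\}$. The window of $y_m^k$ consists of the $\binom{m+k}{k}$ monomials of degree at most $k$ in $y_1,\dots,y_m$.*

**Fact 3.** *For every $\alpha\in\mathbb N^n$:*

1. $\prod_i(\alpha_i+1)\le\mathrm{vol}(\alpha)$.
2. $\mathrm{vol}(\alpha+e_i)\le(n+1)\,\mathrm{vol}(\alpha)$.
3. *If $\mathrm{vol}(\alpha)>N\ge1$, then some $\alpha'\preceq\alpha$ has $N<\mathrm{vol}(\alpha')\le2N$.*

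*Proof.* The window contains all divisors of $y^\alpha$, which gives (1). A subdiagram of $\alpha+e_i$ without its first row fits inside $\alpha$, which gives (2). For (3), remove corner boxes one at a time. Each removal at most halves the volume, since deleting that box maps the subdiagrams containing it injectively to the others. □

### 2.3 Partial Derivatives and Equations

**Definition 4.** *A* frame *is a pair $\theta=(x,V)$, where $x$ is a point and $V$ is an $n\times n$ matrix with columns $v_1,\dots,v_n$. Let*
$$J_\alpha(\theta)=(\partial_{v_1}^{\alpha_1}\cdots\partial_{v_n}^{\alpha_n}f)(x).$$

Thus $J_\alpha(\theta)$ is $\alpha!$ times the coefficient of $y^\alpha$ in $f(x+Vy)$. It is a polynomial of degree at most $d$ in $\theta$, and it is zero when $|\alpha|>d$. By the next fact, essentially from [10], it can be evaluated with $(d+1)\mathrm{vol}(\alpha)$ queries.

**Fact 5.** *If $G$ has degree at most $D$, then $(\partial^\alpha G)(0)$ can be computed from $(D+1)\prod_i(\alpha_i+1)$ evaluations of $G$, in time polynomial in this number and the number of variables.*

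*Proof.* Consider the univariate polynomial
$$\sum_\beta(-1)^{|\alpha|-|\beta|}\prod_i\binom{\alpha_i}{\beta_i}\,G(\tau\beta),$$
where $0\le\beta_i\le\alpha_i$. A monomial $y^\gamma$ of $G$ contributes nothing if some $\gamma_i<\alpha_i$. So the coefficient of $\tau^{|\alpha|}$ is $(\partial^\alpha G)(0)$, and we find it by interpolation. □

**Definition 6.** *An* equation *for $f$ on $W(\alpha)$ is a nonzero polynomial $P$ in variables $Z_\beta$, $\beta\in W(\alpha)$, such that $P(J(\theta))=0$ identically in $\theta$. It is a* Hankel equation *if it is given in the form $\det(Z_{\mu+\nu})_{\mu\in\mathcal A,\nu\in\mathcal B}$, where $\mathcal A,\mathcal B\subseteq\mathbb N^n$ have equal size and $\mathcal A+\mathcal B\subseteq W(\alpha)$.*

Such a determinant is never the zero polynomial. Indeed, its lexicographically largest variable occurs in just one entry, whose cofactor is a smaller determinant of the same form. It has a division-free circuit of polynomial size [7].

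**Definition 7.** *Let $\mathrm{APP}_{k,m}(f)$ be the maximum, over affine maps $L:\overline{\mathbb F}^m\to\overline{\mathbb F}^n$, of*
$$\dim\mathrm{span}\{(\partial^\gamma f)\circ L:\ |\gamma|\le k\}.$$
*For integers $s,t\ge1$, we call $f$ $(s,t)$-bounded if $\mathrm{APP}_{k,m}(f)\le s\binom{m+tk}{m}$ for all $k,m\ge1$.*

The sum of an $(s,t)$-bounded polynomial and an $(s',t)$-bounded polynomial is $(s+s',t)$-bounded.

## 3 Learnability via Equations

This section proves our main theorem.

**Theorem 8.** *Let $N,S\ge1$. Suppose that for every $\alpha$ with $|\alpha|\le d$ and $N<\mathrm{vol}(\alpha)\le2N$, the learner is given an equation for $f$ on $W(\alpha)$.*

1. *If $\mathrm{char}(\mathbb F)=0$, and the equations have degree at most $S$ and are given by circuits of size at most $S$, then $f$ is learnable in time polynomial in $n,d,N$ and $S$.*
2. *If they are all Hankel equations, then $f$ is learnable in time polynomial in $n,d$ and $N$, in characteristic zero or greater than $d$. A deterministic learner with membership and equivalence queries achieves a bound of the same form.*

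### 3.1 Choosing a Monomial Order

We first show that there are few monomials of small volume, and that each has few predecessors in a suitable order.

**Lemma 9.** *At most $9N^9$ vectors $\alpha$ have $\mathrm{vol}(\alpha)\le N$. Moreover, for every $\alpha\in\mathbb N^n$ one can efficiently compute rationals $1>\rho_1\ge\dots\ge\rho_n>0$ such that*
$$\sum_{\beta\in\mathbb N^n}\rho^{\beta-\alpha}\le3\,\mathrm{vol}(\alpha)^9.$$

*Proof.* For $r\ge0$, let block $r$ consist of the indices $2^r,\dots,2^{r+1}-1$. Let $\ell_r$ be the degree of $\alpha$ in this block, and put
$$U=\prod_r\binom{2^r+\ell_r}{\ell_r}.$$
If $\beta$ has degree at most $\ell_{r+1}$ in block $r$ for all $r$, then $\beta\preceq\alpha$. Since $\binom{2m+\ell}{\ell}\le\binom{m+\ell}{\ell}^2$, the factors of $U$ with $r\ge1$ have product at most $\mathrm{vol}(\alpha)^2$. The remaining factor is $\alpha_1+1$. Hence $U\le\mathrm{vol}(\alpha)^3$.

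At most $U$ vectors share a given sequence $(\ell_r)$. We sum $U\cdot(N^3/U)^3$ over all sequences and use $\binom{2^r+\ell}{\ell}\ge2^r\ell$. This bounds the number of vectors of volume at most $N$ by
$$N^9\prod_{r\ge0}\Big(1+\sum_{\ell\ge1}\frac1{4^r\ell^2}\Big)\le e^{2\pi^2/9}N^9\le9N^9.$$

For the second claim, let $\sigma_r=\ell_r/(2^r+\ell_r)$. For $i$ in block $r$ set
$$\rho_i=\max\{1/(n+1),\sigma_r,\sigma_{r+1},\dots\}.$$
The number $\binom{m+\ell}{\ell}$ is at least each of $(1+m/\ell)^\ell$ and $(1+\ell/m)^m$. The first bound gives $\rho^{-\alpha}\le U$. Fewer than $2^{r+1}$ indices lie in blocks $0,\dots,r$, so the second gives
$$\sum_\beta\rho^\beta=\prod_i\frac1{1-\rho_i}\le\Big(1+\frac1n\Big)^n\prod_r\Big(1+\frac{\ell_r}{2^r}\Big)^{2^{r+1}}\le3U^2.\qquad\square$$

Call a total order on $\mathbb Z^n$ *admissible* if it is invariant under translation and $0<e_1<\dots<e_n$. In such an order $\beta\preceq\gamma$ implies $\beta\le\gamma$.

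Given $\alpha$, take $\rho$ from Lemma 9 and let $\beta<_\alpha\gamma$ when $\rho^\beta>\rho^\gamma$. Break ties lexicographically, starting from the last coordinate. This order is admissible, and
$$|\{\beta\in\mathbb N^n:\beta\le_\alpha\alpha\}|\le3\,\mathrm{vol}(\alpha)^9.\tag{1}$$
This set contains the window of each of its members. Their volumes therefore obey the same bound.

### 3.2 Solving for a Derivative

Fix an admissible order.

**Definition 10.** *A* relation with leader $\beta$ *is a polynomial $R$ in variables $Z_\gamma$, $\gamma\le\beta$, such that $R(J(\theta))$ is identically zero. It is* regular *at a frame $\theta$ if $(\partial R/\partial Z_\beta)(J(\theta))\ne0$.*

**Lemma 11.** *Let $P$ be an equation on $W(\alpha)$ of either kind allowed in Theorem 8. Let $\theta$ have independent random entries from a sufficiently large set. Given the values $J_\beta(\theta)$ for $\beta\preceq\alpha$, we can find in polynomial time, with high probability, a relation that has its leader in $W(\alpha)$ and is regular at $\theta$.*

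*Proof.* For a Hankel equation, sort the indices as $\mu_1<\mu_2<\cdots$ and $\nu_1<\nu_2<\cdots$. Let $j$ be least such that the leading $j\times j$ minor $R$ vanishes identically under $Z=J$. The largest variable of $R$ is $Z_{\mu_j+\nu_j}$, and it occurs only in the corner entry. The derivative of $R$ in this variable is the preceding leading minor, or $1$ if $j=1$. This does not vanish identically under $Z=J$.

For a general equation, list $W(\alpha)$ as $\beta_1<\beta_2<\cdots$. Substitute $J_{\beta_1},J_{\beta_2},\dots$ for the variables one at a time, and let step $j$ be the first at which $P$ becomes zero. Before that step $P$ is a nonzero polynomial in $Z_{\beta_j}$. It has $J_{\beta_j}$ as a root, of some multiplicity $c$ with $1\le c\le S$. Let $R$ be $\partial^{c-1}P/\partial Z_{\beta_j}^{c-1}$, with the later variables set to random constants. A circuit for $R$ is obtained by interpolation. Then $R$ is a relation with leader $\beta_j$, and in characteristic zero it is regular at $\theta$ with high probability.

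In both cases we must decide which of polynomially many polynomials of polynomial degree are zero. We evaluate them at the random point. By the Schwartz–Zippel lemma [21, 24], all the nonzero ones remain nonzero with high probability. □

The next lemma is where we use that the equations hold in every coordinate system.

**Lemma 12.** *Let $\beta\preceq\alpha$ and $|\alpha|\le d$. From a relation $R$ with leader $\beta$ we can construct a relation $R'$ with leader $\alpha$ that is regular wherever $R$ is. The time is polynomial in $n$, $d$, $\mathrm{vol}(\alpha)$ and the size of $R$.*

*Proof.* Let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the row lengths of $\alpha$ and $\beta$. Pad the second list with zeros to length $|\alpha|$, so that $b_r\le a_r$ for all $r$. For $i>j\ge0$, let $k_{ij}$ count the rows with $(a_r,b_r)=(i,j)$. Introduce a variable $\varepsilon_{ij}$ whenever $k_{ij}>0$, and define the frame $\theta(\varepsilon)$ by
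$$x(\varepsilon)=x+\sum_i\varepsilon_{i0}v_i,\qquad v_j(\varepsilon)=v_j+\sum_i\varepsilon_{ij}v_i.$$

We work modulo all the powers $\varepsilon_{ij}^{k_{ij}+1}$. Put $e_0=0$ and $\delta(\kappa)=\sum\kappa_{ij}(e_i-e_j)$, so that $\beta+\delta(k)=\alpha$. The multinomial theorem and Taylor's formula give
$$J_\gamma(\theta(\varepsilon))=\sum_\kappa c_{\gamma,\kappa}\,\varepsilon^\kappa J_{\gamma+\delta(\kappa)}(\theta),\qquad c_{\gamma,\kappa}=\frac{\prod_{j\ge1}(\gamma_j)_{\sum_i\kappa_{ij}}}{\prod_{i,j}\kappa_{ij}!}.$$
Here $0\le\kappa_{ij}\le k_{ij}$, the symbol $(z)_r$ is the falling factorial, and terms with coefficient zero are omitted. Our assumption on the characteristic makes the denominators invertible and gives $c_{\beta,k}\ne0$.

In $R$, replace each $Z_\gamma$ by $\sum_\kappa c_{\gamma,\kappa}\varepsilon^\kappa Z_{\gamma+\delta(\kappa)}$, and let $R'$ be the coefficient of $\varepsilon^k$. Then
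$$R'(J(\theta))=[\varepsilon^k]\,R(J(\theta(\varepsilon))).\tag{2}$$
This identity holds for any polynomial $R$. For a relation, its right side is zero.

Each $e_i-e_j$ with $i>j$ is positive in our order. So for $\gamma\le\beta$ we have $\gamma+\delta(\kappa)\le\alpha$, with equality only when $\gamma=\beta$ and $\kappa=k$. Thus $R'$ involves no variable beyond $Z_\alpha$, and the chain rule gives
$$\partial R'/\partial Z_\alpha=c_{\beta,k}\cdot\partial R/\partial Z_\beta.$$

To compute $R'$ we run the circuit for $R$ in an algebra of dimension $\prod(k_{ij}+1)$. It remains to bound this dimension. Rows with the same pair $(a_r,b_r)$ form a consecutive run. Each run is either the first with its value of $a_r$ or the first with its value of $b_r$. Charging the run to that value gives
$$\prod(k_{ij}+1)\le(d+1)\prod_i(\alpha_i+1)\prod_j(\beta_j+1)\le(d+1)\,\mathrm{vol}(\alpha)^2.\qquad\square$$

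### 3.3 Constructing the Hypothesis

**Lemma 13.** *Let $g_1,\dots,g_M$ be polynomials in variables $y$, with $\deg g_1\le d$. Suppose we are given all the values $g_u(0)$ and, for each $u$, one of the following:*

*(a) for each variable $y_i$, an index $u_i$ and a scalar $c_i$ with $\partial g_u/\partial y_i=c_ig_{u_i}$;*

*(b) a circuit for a polynomial $R_u(Z_1,\dots,Z_u)$ such that $\lambda_u=(\partial R_u/\partial Z_u)(g_1(0),\dots,g_u(0))$ is nonzero.*

*In time polynomial in $d$ and the size of this data, we can construct a circuit $h$ of degree at most $d$ with the following property. If every $R_u(g_1,\dots,g_u)$ vanishes identically on the line $\{\tau y\}$ through a point $y$, then $h(y)=g_1(y)$.*

*Proof.* Set $h_{u,0}=g_u(0)$. For $k=1,\dots,d$, and for each $k$ in the order $u=1,\dots,M$, define a homogeneous polynomial $h_{u,k}$ of degree $k$ as follows. In case (a) let
$$h_{u,k}=\frac1k\sum_ic_iy_i\,h_{u_i,k-1}.$$
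In case (b) let
$$h_{u,k}=-\frac1{\lambda_u}\,[\tau^k]\,R_u\Big(\sum_{j\le k}\tau^jh_{1,j},\ \dots,\ \sum_{j\le k}\tau^jh_{u-1,j},\ \sum_{j<k}\tau^jh_{u,j}\Big).$$
Each step adds polynomially many gates to one shared circuit.

Fix a point $y$ as in the statement. We claim by induction that $h_{u,k}(y)=[\tau^k]g_u(\tau y)$. In case (a) this is Euler's identity. In case (b), restoring the missing term of order $\tau^k$ to the last argument adds $\lambda_u\cdot[\tau^k]g_u(\tau y)$ to the coefficient of $\tau^k$. The result is zero by assumption, which proves the claim. We output $h=\sum_{k\le d}h_{1,k}$. □

*Proof of Theorem 8.* Let $\Gamma=\{\alpha:\mathrm{vol}(\alpha)\le N\}$ be the core. Form a list that starts with $\Gamma$, the zero vector first. Then, for each $\alpha\notin\Gamma$ of the form $\gamma+e_i$ with $\gamma\in\Gamma$, append the segment
$$\{\beta\in\mathbb N^n\setminus\Gamma:\ \beta\le_\alpha\alpha\}$$
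in increasing $<_\alpha$ order. A vector may occur in several segments.

By Lemma 9, Fact 3 and (1), the length of the list and the volumes of its entries are polynomial in $n$ and $N$. Both $\Gamma$ and the sets in (1) are closed under $\preceq$, so they can be generated by adding one box at a time. Volumes are computed by dynamic programming.

Choose a random frame $\theta=(x,V)$, and obtain $J_\beta(\theta)$ for every listed $\beta$ by Fact 5. With high probability $V$ is invertible. Associate with $\beta$ the polynomial
$$g_\beta(y)=J_\beta(x+Vy,V)=\partial_y^\beta\big(f(x+Vy)\big).$$
The entries of $\Gamma$ satisfy condition (a) of Lemma 13.

Consider an entry $\beta$ in the segment of $\alpha$. If $|\beta|>d$, use the relation $Z_\beta$. Otherwise choose $\beta'\preceq\beta$ with $N<\mathrm{vol}(\beta')\le2N$. Apply Lemma 11 to the equation on $W(\beta')$, in the order $<_\alpha$. Then apply Lemma 12 to move the leader to $\beta$. Every other variable of the resulting relation belongs to $\Gamma$ or occurs earlier in the segment.

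By a union bound, with high probability all these relations are correct and regular at $\theta$. They supply condition (b), and they vanish identically on the $g_\beta$. Lemma 13 gives a circuit for $f(x+Vy)$, and inverting the affine map gives one for $f$. This proves the randomized claims.

For the deterministic claim, start from $\theta=(0,I)$. For each pair of an order and a window used above, let $j(\theta)$ be the size of the first leading minor that vanishes *at $\theta$*. Treat these minors as relations and build the hypothesis. The scalars $\lambda_u$ are nonzero by the choice of $j(\theta)$.

Suppose an equivalence query returns a counterexample $z$. By Lemma 13, some $R'$ is nonzero at a frame $\theta_1=(x_1,V)$ with $x_1$ on the line through $x$ and $z$. We find one by trying polynomially many points. Let $R$ be the minor from which $R'$ came. By (2), the polynomial $R(J(\theta_1(\varepsilon)))$ has a nonzero coefficient at $\varepsilon^k$.

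Fix the variables $\varepsilon_{ij}$ one at a time, keeping the coefficient of the remaining part of $\varepsilon^k$ nonzero. Each variable has only polynomially many bad values, and Fact 5 tests a value in polynomial time. We obtain a frame $\theta_2$ at which $R$ is nonzero.

Finally, search the line through $\theta$ and $\theta_2$ for a frame at which $R$, $\det V$, and all the leading minors of size less than their $j(\theta)$ are nonzero. Again only polynomially many points fail. At the new frame no $j$ has decreased and at least one has increased. Each $j$ is at most $2N$, so there are polynomially many rounds. □

## 4 Learnability via Projected Partial Derivatives

We now show that bounded polynomials satisfy a Hankel equation on every large window. This gives the following criterion.

**Theorem 14.** *Every $(s,t)$-bounded polynomial of degree at most $d$ in $n$ variables is learnable in time $(2snd)^{O(t\log2t)}$. The same bound holds for deterministic learning with membership and equivalence queries.*

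Lower bound arguments need one convenient choice of $k$ and $m$. We need a choice that fits inside an arbitrary diagram.

**Lemma 15.** *There is an explicit $N=(2snd)^{O(t\log2t)}$ with the following property. If $|\alpha|\le d$ and $\mathrm{vol}(\alpha)>N$, then there are $k,m\ge1$ and sets $\mathcal A,\mathcal B$ with $\mathcal A+\mathcal B\subseteq W(\alpha)$ such that:*

- *every member of $\mathcal A$ has degree at most $k$;*
- *every member of $\mathcal B$ involves only the first $m$ variables;*
- $|\mathcal A|=|\mathcal B|>s\binom{m+tk}{m}$.

*Proof.* Put
$$D=\max(n,d)+1,\qquad\Lambda=\log_2(1+100t^2),\qquad\eta=\frac1{3+2\Lambda},$$
$$M=(2sD)^{\lceil1/\eta\rceil},\qquad N=(n+1)(MD)^{4t+6}.$$
Let $\bar\alpha$ consist of rows $2,4,6,\dots$ of $\alpha$. Its columns have at most half the height of those of $\alpha$, so $W(\bar\alpha)+W(\bar\alpha)\subseteq W(\alpha)$. A subdiagram of $\alpha$ splits into its first row, its even rows and its other odd rows. The last two parts each fit inside $\bar\alpha$. Therefore $\mathrm{vol}(\alpha)\le(n+1)\mathrm{vol}(\bar\alpha)^2$, and so $\mathrm{vol}(\bar\alpha)>(MD)^{2t+3}$.

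Let $A(k)$ count the subdiagrams of $\bar\alpha$ with at most $k$ rows, and let $B(m)$ count those with at most $m$ columns. Cutting a diagram in two shows that
$$A(k+k')\le A(k)A(k'),\qquad B(m+m')\le B(m)B(m').$$
Also $A(1),B(1)\le D$. Choose the least $k$ and $m$ with $A(k)\ge M$ and $B(m)\ge M$. Then $A(k),B(m)\le MD$. Let $\mathcal A$ consist of $M$ of the diagrams counted by $A(k)$, and $\mathcal B$ of $M$ of those counted by $B(m)$. It remains to bound $c=\binom{m+tk}{m}$.

If $\bar\alpha$ does not contain the rectangle with $k'$ rows and $m'$ columns, then each subdiagram is determined by its first $k'$ rows and first $m'$ columns. In that case $\mathrm{vol}(\bar\alpha)\le A(k')B(m')$. Hence $\bar\alpha$ contains both the $2tk\times m$ rectangle and the $k\times4m$ rectangle. Counting their subdiagrams gives
$$\binom{m+2tk}{m}\le B(m)\le MD,\qquad\binom{k+4m}{k}\le A(k)\le MD.\tag{3}$$

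First suppose that $z=k/m$ is at least $100t$. Then
$$c\le(2etz)^m\le(z/4)^{2m}\le\binom{k+4m}{4m}^{1/2}\le(MD)^{1/2}.$$

Otherwise let $u=tk/m<100t^2$ and $E=tk\ln(1+1/u)$. We have
$$\ln(1+u)\le\Lambda\,u\ln(1+1/u).$$
For $u\le1$ this follows from $\ln(1+u)\le u$ and $\ln(1+1/u)\ge\ln2$. For $u\ge1$ it follows from $u\ln(1+1/u)\ge\ln2$. The entropy bound for binomial coefficients now gives
$$\ln c\le E+m\ln(1+u)\le(1+\Lambda)E.$$
On the other hand,
$$\frac1c\binom{m+2tk}{m}=\prod_{j=tk+1}^{2tk}\Big(1+\frac mj\Big)\ge\Big(1+\frac1{2u}\Big)^{tk}\ge e^{E/2}\ge c^{1/(2+2\Lambda)}.$$
By (3), it follows that $c\le(MD)^{1-\eta}$.

Since $\eta<1/2$, this last bound holds in both cases. Hence $sc\le sDM^{1-\eta}<M$. □

*Proof of Theorem 14.* Take $N$ from Lemma 15. For a window required by Theorem 8, find $\mathcal A$ and $\mathcal B$ by enumeration. At any frame,
$$J_{\mu+\nu}(\theta)=\partial_y^\nu\Big[(\partial_{v_1}^{\mu_1}\cdots\partial_{v_n}^{\mu_n}f)(x+y_1v_1+\dots+y_mv_m)\Big]_{y=0}.$$
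As $\mu$ ranges over $\mathcal A$, the bracketed polynomials span at most $\mathrm{APP}_{k,m}(f)<|\mathcal A|$ dimensions. Each column $\nu$ applies a linear functional to them. So the matrix $(J_{\mu+\nu}(\theta))$ is always singular, and its determinant is a Hankel equation. Apply Theorem 8. □

Every polynomial of degree at most $t$ is $(1,t)$-bounded. Identifying an arbitrary one takes $\binom{n+t}{t}$ membership queries, so the exponent must grow at least linearly in $t$.

## 5 Learning Depth-3 and Depth-4 Circuits

We apply Theorem 14 to circuits whose product gates may have high degree but have few distinct inputs.

**Definition 16.** *An $(s,w,t)$-circuit is an expression*
$$\sum_{i=1}^s c_i\prod_{j=1}^w q_{i,j}^{\,d_{i,j}},$$
*where each $q_{i,j}$ is a nonzero polynomial of degree at most $t$ and the $d_{i,j}$ are nonnegative integers.*

For $t=1$ these are the depth-3 circuits with at most $w$ distinct factors in each product gate. We use the following bound on Hilbert functions.

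**Theorem 17** (Chardin [9]). *Let $Y$ be an irreducible affine variety of dimension $m$ and degree $\Delta$ over an algebraically closed field. The polynomials of degree at most $\ell$ span a space of functions on $Y$ of dimension at most $\Delta\binom{m+\ell}{m}$.*

**Lemma 18.** *An $(s,w,t)$-circuit computes an $(s(t+1)^w,t)$-bounded polynomial.*

*Proof.* It suffices to treat one product $T=\prod_jq_j^{d_j}$. Put $u_j=1/q_j$. Then
$$\partial_iT=T\sum_jd_ju_j\,\partial_iq_j,\qquad\partial_iu_j=-u_j^2\,\partial_iq_j.$$
By induction, every derivative of $T$ of order at most $k$ equals $T$ times a polynomial of total degree at most $tk$ in $x$ and $u$.

The maximum in Definition 7 is attained on a dense open set of maps $L$, so we may assume that no $q_j\circ L$ is zero. The variety
$$Y=\{(y,u):\ u_j\,q_j(L(y))=1\text{ for all }j\}$$
is the graph of a map on a dense open subset of $\overline{\mathbb F}^m$. It is therefore irreducible of dimension $m$. By Bézout's inequality its degree is at most $(t+1)^w$. Now apply Theorem 17 with $\ell=tk$. □

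Lemma 18 and Theorem 14 give the following.

**Theorem 19.** *A polynomial of degree at most $d$ computed by an $(s,w,t)$-circuit is learnable in time $((t+1)^wsnd)^{O(t\log2t)}$. In particular, depth-3 circuits with $s$ product gates, each with at most $w$ distinct factors, are learnable in time polynomial in $n,s,d$ and $2^w$.*

**Example 20.** *In characteristic zero, let $f=(L_1\cdots L_w)^n$ for generic linear forms, with $w=\lceil\log n\rceil$ and $n$ large. Split the variables into any two halves and write $L_j=L_j'+L_j''$ accordingly. These $2w$ forms are independent, so the Hankel block for this split has rank $(n+1)^w$. Thus $f$ needs a multiplicity automaton of size $n^{\Omega(\log n)}$ in every variable order. Theorem 19 learns any sum of polynomially many such terms in polynomial time.*

### 5.1 Learning Solutions of Differential Equations

A polynomial with few independent derivatives solves a small linear system with constant coefficients. Our criterion also allows polynomial coefficients.

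**Theorem 21.** *Let $g$ be a vector of $s$ formal power series satisfying $h\,\partial_ig=A_ig$ for all $i$. Suppose that $h$ and the entries of the matrices $A_i$ are polynomials of degree at most $t$, and that $h(0)\ne0$. Then the degree $d$ Taylor polynomial $f$ of $g_1$ is learnable, from queries to $f$, in time $(2snd)^{O(t\log2t)}$.*

*Proof.* Let $G_j=g_j(\tau x)$. By induction, each $x$-derivative of $G_1$ of order at most $k$ has the form $h(\tau x)^{-k}\sum_jP_j(\tau,x)G_j$, where each $P_j$ has degree at most $tk$ in $x$. After the substitution $x=L(y)$, these derivatives lie in an $\overline{\mathbb F}[[\tau]]$-module with $s\binom{m+tk}{m}$ generators. Modulo $\tau^{d+1}$, this module has dimension at most $(d+1)s\binom{m+tk}{m}$ over $\overline{\mathbb F}$.

Truncating in $\tau$ and then setting $\tau=1$ is a linear map, and it produces the restricted derivatives of $f$. So $f$ is $((d+1)s,t)$-bounded, and Theorem 14 applies. □

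For example, the moment generating function of any mixture of $s$ Gaussians satisfies such a system with $h=1$ and $t=1$.

## 6 Learning Anticommutative Depth-3 Circuits

We now consider variables satisfying $x_ix_j=-x_jx_i$ and $x_i^2=0$. Here we can remove the restriction on the number of factors entirely.

**Definition 22.** *An* anticommutative homogeneous depth-3 circuit *is an expression $\sum_{i=1}^sL_{i,1}\wedge\dots\wedge L_{i,d}$, where the $L_{i,j}$ are linear forms in $n$ variables. Its value on the $d$ columns of an $n\times d$ matrix $X$ is*
$$F(X)=\sum_{i=1}^s\det(A_iX),$$
*where the rows of $A_i$ are $L_{i,1},\dots,L_{i,d}$. A membership query asks for $F(X)$.*

Equivalently, a query substitutes for the variables linear forms in $d$ anticommuting generators. As in the commutative case, a single nonzero product gate has $2^d$ independent derivatives.

**Theorem 23.** *The polynomial $F$ of Definition 22 is learnable in time polynomial in $n,s$ and $d$.*

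We may assume $n>d$, since otherwise $F$ is zero or a multiple of $\det X$. Setting the top $d$ rows of the input to the identity leaves
$$f(X)=\sum_{i=1}^s\det(B_i+C_iX),$$
where $X$ is now an $(n-d)\times d$ matrix. We discard summands that are identically zero.

We follow Section 3 with a different kind of frame. A frame is now $\theta=(X,P,Q)$, where $P$ and $Q$ are square matrices with columns $p_i\in\mathbb F^{n-d}$ and $q_j\in\mathbb F^d$. An *index* is a pair of sets of equal size,
$$I=\{i_1>\dots>i_\ell\}\subseteq[n-d],\qquad K=\{j_1>\dots>j_\ell\}\subseteq[d].$$
Let $J_{I,K}(\theta)$ be the coefficient of $z_1\cdots z_\ell$ in $f(X+\sum_rz_rp_{i_r}q_{j_r}^T)$. This polynomial is multilinear in $z$, so $2^\ell$ queries determine the coefficient.

The matrix determinant lemma gives the following identity of rational functions in $\theta$:
$$J_{I,K}=\sum_{i=1}^s\det(B_i+C_iX)\cdot\det(G_i)_{K,I},\qquad G_i=Q^T(B_i+C_iX)^{-1}C_iP.\tag{4}$$
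In particular, $J_{I,K}$ is multilinear and alternating in the vectors $p_i$, $i\in I$, and also in the vectors $q_j$, $j\in K$.

We identify sets with their indicator vectors, so $\preceq$ and $\mathrm{vol}$ keep their meaning. By Fact 3, $2^{|I|}\le\mathrm{vol}(I)$. The next lemma takes the place of Lemma 15.

**Lemma 24.** *Let $N=(n+1)^5(2s)^{174}$, and let $(I,K)$ be an index with $\mathrm{vol}(I)>N$. There are an integer $k\ge1$ and families $\mathcal A,\mathcal B$ of $k$-sets, of equal size, such that:*

- *$[2k]\preceq K$, and any $A\in\mathcal A$ and $B\in\mathcal B$ are disjoint and satisfy $A\cup B\preceq I$;*
- *the matrix $(\pm J_{A\cup B,[2k]})_{A,B}$ is identically singular, where the sign is that of the permutation sorting the concatenation of $A$ and $B$.*

*The same holds with the roles of $I$ and $K$ exchanged.*

*Proof.* Write $I=\{a_1>\dots>a_\ell\}$ and let $k\le\ell/6$. Since $|K|=\ell$, we have $[2k]\preceq K$. Let $\mathcal D$ be the family of sets $\{b_1>\dots>b_k\}$ of positive integers with $2b_r\le a_{2r}$ for all $r$. Form $\mathcal A$ by applying $b\mapsto2b-1$ to the sets in $\mathcal D$, and $\mathcal B$ by applying $b\mapsto2b$.

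The sets $A$ and $B$ are disjoint by parity. The $(2r-1)$-st and $2r$-th largest elements of $A\cup B$ are at most $a_{2r}$, so $A\cup B\preceq I$. By (4) and Laplace expansion, the matrix has rank at most $s\binom{2k}{k}\le s4^k$. It therefore suffices to choose $k$ with $|\mathcal D|>s4^k$.

Let $k_0=\lfloor\log_2s\rfloor+1$. If $\ell\ge40k_0$, take $k=k_0$. Then $a_{2r}>38k$ for all $r\le k$, and $|\mathcal D|\ge\binom{19k}{k}\ge19^k>s4^k$.

Otherwise take $k=\lfloor\ell/6\rfloor<7k_0$. Let $\Omega$ count the diagrams inside $(a_2,a_4,\dots,a_{2k})$. From a subdiagram of $I$, take rows $2,4,\dots,2k$, then rows $3,5,\dots,2k+1$, and then the next four groups of $k$ consecutive rows. Each of these six parts is counted by $\Omega$, and at most five rows remain. Thus
$$\mathrm{vol}(I)\le(n+1)^5\,\Omega^6.$$
Since $a_{2r}>4k$, a diagram $(\mu_r)$ counted by $\Omega$ gives a member of $\mathcal D$ through $b_r=\lfloor\mu_r/4\rfloor+k-r+1$. Hence $\Omega\le4^k|\mathcal D|$. If $|\mathcal D|\le s4^k$, we would get $\mathrm{vol}(I)\le(n+1)^5(s16^k)^6\le N$, a contradiction. This also rules out $k=0$. □

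*Proof of Theorem 23.* We go through the steps in the proof of Theorem 8.

*The list.* The core consists of the indices with $\mathrm{vol}(I),\mathrm{vol}(K)\le N$. Consider an index outside the core obtained by adding one element to each set of a core index. Take weights $\rho,\rho'$ for its two sets from Lemma 9. Order the pairs $(\beta,\beta')\in\mathbb Z^n\times\mathbb Z^n$ by decreasing $\rho^\beta\rho'^{\beta'}$, breaking ties lexicographically as before. This order is translation invariant and admissible on each factor.

Multiplying the two bounds from Lemma 9 shows that at most $9((n+1)N)^{18}$ nonnegative pairs come no later than the given index. This also bounds their volumes. Those that are indices outside the core form its segment.

*The relations.* For each entry $(I,K)$ of a segment, Lemma 24 supplies a singular matrix. When $\mathrm{vol}(I)>N$, the index in row $A$ and column $B$ is the vector sum $(A,\emptyset)+(B,[2k])$, and the other case is symmetric. Signs do not affect the leading minor argument in Lemma 11. At a random frame we thus obtain a regular relation whose leader $(I',K')$ satisfies $I'\preceq I$ and $K'\preceq K$.

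*Moving the leader.* List $I,K,I',K'$ in decreasing order, with elements $i_r,j_r,i'_r,j'_r$. Perturb the frame as follows, using a fresh variable $\varepsilon$ for each change and the original vectors in every added term:

- for $r\le|I'|$ with $i'_r<i_r$, add $\varepsilon p_{i_r}$ to $p_{i'_r}$;
- for $r\le|I'|$ with $j'_r<j_r$, add $\varepsilon q_{j_r}$ to $q_{j'_r}$;
- for $|I'|<r\le|I|$, add $\varepsilon p_{i_r}q_{j_r}^T$ to $X$.

Work modulo the squares of these variables. The resulting algebra has dimension at most $4^{|I|}\le\mathrm{vol}(I)^2$.

Each variable shifts an index by $(e_{i_r}-e_{i'_r},0)$, by $(0,e_{j_r}-e_{j'_r})$, or by $(e_{i_r},e_{j_r})$. All these vectors are positive in our order. By multilinearity and alternation, the coefficient of a monomial in a perturbed $J_\gamma$ is either zero or $\pm J_{\gamma+\delta}$, where $\delta$ is the sum of the shifts of its variables. The indices alone determine the case and the sign. For $\gamma=(I',K')$ and the product of all the variables, the coefficient is $\pm J_{I,K}$. As in Lemma 12, extracting the coefficient of this product gives a regular relation with leader $(I,K)$.

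*The hypothesis.* Put $g_{I,K}(Y)=J_{I,K}(X+PYQ^T,P,Q)$. Its derivative in $Y_{ij}$ is zero if $i\in I$ or $j\in K$, and otherwise it is $\pm g_{I\cup\{i\},K\cup\{j\}}$. So Lemma 13 gives a circuit for $f(X+PYQ^T)$. With high probability $P$ and $Q$ are invertible, and we obtain a circuit for $f$.

Finally, let $X_1$ be the top $d$ rows of the original input and $X_2$ the remaining rows. Then $F=\det(X_1)\,f(X_2X_1^{-1})$. Following Strassen [22], replace $X_1^{-1}$ by $\sum_{j\le d}(\mathrm{Id}-X_1)^j$ and keep the terms of degree at most $d$ in the entries of $\mathrm{Id}-X_1$ and $X_2$. This gives a division-free circuit for $F$ of polynomial size. □

### 6.1 Discussion

Our criterion complements that of [19]. A polynomial computed by a small read-once oblivious branching program need not be $(s,t)$-bounded for small $s$ and $t$, while Example 20 shows that bounded polynomials need not have small automata. The exponents in our running times are large, and we have not tried to optimize them.

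We leave open the commutative problem of [19]. In characteristic zero, Theorem 8 reduces it to a lower bound problem. It would suffice to construct efficiently equations of polynomial size and degree for depth-3 circuits on all windows above a polynomial threshold. The equations obtained here need a threshold that is exponential in the number of distinct factors of a product gate.
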